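# Sharp complexity of a supermemory gradient projection method on skew-symmetric equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The supermemory gradient projection method of Ou and Liu adds a memory term of relative length at most $\rho<1/2$ to the negative residual. We ask what the memory achieves when $\rho$ is large. We consider one remembered direction, an inactive constraint, a small line search constant, and skew-symmetric linear equations with singular values in $[1/\kappa,1]$. The unmodified method is then well defined for every $\rho\ge1$. Its worst-case number of iterations for a small relative error $\epsilon$ is $\Theta\big((\kappa^2\rho^{-2/3}+\rho^2)\log(1/\epsilon)\big)$. Hence the best weight has order $\kappa^{3/4}$, and it lowers the dependence on $\kappa$ from $\kappa^2$ to exactly $\kappa^{3/2}$. With a sign safeguard, the asymptotic upper bound extends to Lipschitz monotone equations that have such a Jacobian at an interior solution.

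**Keywords** Monotone equations · Supermemory gradient method · Projection method · Bilinear saddle point problems · Iteration complexity

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $X$ be a nonempty closed convex set. We are concerned with the problem
$$F(x)=0,\qquad x\in X. \tag{1.1}$$
Norms are Euclidean, and $F_k=F(x_k)$.

Many matrix-free methods for (1.1) combine the hyperplane projection of Solodov and Svaiter (1998) with a direction that remembers earlier iterations. Ou and Liu (2017) use a memory term whose length is tied to the current residual by a parameter $\rho<1/2$. They motivate the memory by speed, and they prove global convergence.

Rates for broad classes of such methods have since been obtained; see Ou and Li (2023), Jin et al. (2024) and Kimiaei et al. (2026). These analyses use the direction only through descent and norm bounds. They therefore cover $d_k=-F_k$ as well, and cannot show that the memory in the direction helps.

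We ask whether this normalized memory can change the order of the complexity, and how large $\rho$ should then be. We answer both questions for the class $\mathcal A_\kappa$ of skew-symmetric matrices with singular values in $[1/\kappa,1]$, which arise from bilinear saddle point problems. On this class the method needs $\Omega(\kappa^2)$ iterations for $\rho<1/2$. So does the memoryless method with any fixed trial step.

For one remembered direction, $\rho\ge1$, an inactive constraint and a small line search constant, we show that the worst-case error decays like $\exp(-\Theta(\Gamma k))$ for large $k$, where
$$\Gamma=\min\{\rho^{2/3}\kappa^{-2},\ \rho^{-2}\}. \tag{1.2}$$
The constants do not depend on $\rho$, $\kappa$ or $n$. We know of no earlier bound of order $o(\kappa^2)$ for this method.

Other methods attain the order $\kappa$ on $\mathcal A_\kappa$, such as those of Craig (1955) and Azizian et al. (2020). They rely on conjugacy or on step sizes computed from spectral bounds. The method studied here uses neither, and our lower bound shows that no $\rho$ brings it to their order. For minimization, the direction with $\rho=1$ is the average direction of Sherali and Ulular (1989). Kuruzov et al. (2026) study which memories accelerate exact subspace minimization.

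Section 2 states the algorithm, and Sect. 3 proves the upper bound. Section 4 treats nonlinear equations. Section 5 gives the matching lower bounds, and Sect. 6 concludes.

## 2 Supermemory gradient algorithm

The following is Algorithm 2.1 of Ou and Liu (2017) with memory length $m=1$ and zero tolerance. Only the range of $\rho$ is changed. The line search is of the type used by Li and Li (2011), and $P_X$ is the projection onto $X$.

**Algorithm 2.1**

**Step 0** Choose $x_0\in X$, $\sigma,\beta\in(0,1)$ and $\rho\ge1$. Put $k=0$.

**Step 1** Stop if $F_k=0$.

**Step 2** Put $d_k=-F_k$ if $k\le1$. Otherwise put
$$d_k=-F_k+\rho\|F_k\|u_k,\qquad u_k=d_{k-1}/\|d_{k-1}\|. \tag{2.1}$$

**Step 3** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2. \tag{2.2}$$

**Step 4** Put
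$$x_{k+1}=P_X\Big[x_k-\frac{(x_k-z_k)^TF(z_k)}{\|F(z_k)\|^2}F(z_k)\Big],$$
increase $k$ by one and return to Step 1.

**Remark 2.1** For $\rho\ge1$ the Cauchy–Schwarz inequality no longer gives $F_k^Td_k<0$. On skew-symmetric equations, the projection step supplies this property (Lemma 3.1).

## 3 Convergence analysis

We make two assumptions in this section.

**A1** $F(x)=A(x-x^*)$ with $A\in\mathcal A_\kappa$.

**A2** $X$ contains the ball with center $x^*$ and radius $\|x_0-x^*\|$, and $\sigma(2+\rho)^3\|x_0-x^*\|\le1$.

We take $x^*=0$ and put $\gamma=\rho^{-2}$. The constants $C$, and those implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$, are absolute. We often omit the index $k$, and a prime then denotes the index $k+1$. Define
$$
\begin{gathered}
r=\|F_k\|,\quad e=F_k/r,\quad y=F(z)/r,\quad N=\|y\|,\quad Y=rN,\quad s=\|x'-x\|,\\
t=-e^Td/r-1,\quad \ell=(1+t)r,\quad \theta=(1+t)/N,\quad \tau=(1+t)/N^2,\quad b=\rho r/\|d\|,\\
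\nu=r'/r,\quad c=e^Te',\quad q=1-bc,\quad a=y^Te,\quad p=y^Te',\quad j=y^TAe,\quad f=ra.
\end{gathered}
$$
The main quantities are the trial residual norm $Y=\|F(z_k)\|$ and the component $f$ of $F(z_k)$ along $F_k$. We show that $Y$ is small when the steps are short, that $f$ decays only slowly, and that $Y$ cannot grow much while $f$ is nearly constant.

**Lemma 3.1** *Under A1 and A2 we have $\alpha_k=1$ for all $k$. If $x_0\ne0$, the algorithm does not stop, and $t_k\ge0$, $a_k>0$. Moreover,*
$$x'=x-\tau F(z),\quad \|x'\|^2=\|x\|^2-s^2,\quad s=\theta r=\tau Y,\quad Ys=r\ell, \tag{3.1}$$
*and for $k\ge1$,*
$$\nu e'=e-\tau Ay,\qquad y'=by+e'-be-Ae', \tag{3.2}$$
$$p=a/\nu,\quad \tau j=\nu c-1,\quad \tau y^TAe'=\nu-c,\quad a'=bp+q,\quad t'=b\tau p. \tag{3.3}$$

*Proof* We use induction. For $k=0,1$ we have $t=0$ and $a=1$. Suppose that $t\ge0$, $a>0$ and $\|x\|\le\|x_0\|$.

By skew-symmetry, $-F(x+d)^Td=(1+t)r^2$. For $\alpha=1$ the right side of (2.2) is at most $\sigma(2+\rho)^3r^3\le r^2$, so $\alpha_k=1$. Since $z^TF(z)=0$, the hyperplane passes through the origin. Hence $P_X$ is inactive and (3.1) holds.

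Next, $F(z)^TF_{k+1}=F(z)^TF_k=r^2a>0$, so $r'>0$. Applying $A$ to (3.1) and to $d'/r'=-e'+bd/r$ gives (3.2). Inner products with $y$, $e$ and $e'$ give the first four identities in (3.3). The last one follows from
$$\nu e'^Td/r=-(1+t)+\tau y^T(y-e)=-\tau a.$$
Thus $t'>0$.

For $k\ge2$ we have $b^{-2}=1+\gamma(1+2t)$, so $q>0$ and $a'>0$. For $k=1$ we have $b=\rho$ and $y=e-Ae$, which give
$$f_2=r_2+\rho\tau_1\|AF_1\|^2/r_1>0,\qquad \tau_1\ge1/2. \tag{3.4}$$
∎

The rest of this section uses only (3.1)–(3.3), (2.1), $t\ge0$ and $a>0$, all for $k\ge2$. These relations give
$$t\le\rho,\qquad \gamma/4\le1-b\le\min\{\gamma(1+t),(1+\rho)^{-1}\},\qquad a,p,|j|\le N\le2+\rho, \tag{3.5}$$
$$|\nu-1|\le\theta,\quad \|e'-e\|\le2\theta,\quad t'\le\theta,\quad |N'-N|\le4,\quad \ell'\le r'+s\le r+2s. \tag{3.6}$$
For the bound on $N'$, write $y'-y=-(1-b)Ad/r+(e'-e)-Ae'$. With $\eta=q/(bp)$ we also have
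$$f'=bf+qr'=b(1+\eta)f,\qquad \tau q=\eta t'. \tag{3.7}$$
Finally, let $Z=N^2+j=y^T(y+Ae)$. Then $\tau Z=\nu c+t$, and expanding $Z'$ by (3.2) gives
$$\tau Z'=b^2(1+t)+2t'(1-b\nu)-b(\nu-c)+\tau\|e'-be\|^2+b\tau e^TAe'. \tag{3.8}$$

The potential $r^2Z$ in the next proof was suggested by the Joachimsthal integral for geodesics on an ellipsoid. Below, $\theta_*>0$ is a sufficiently small absolute constant.

**Lemma 3.2** *For $k\ge3$,*
$$Y_k^2\lesssim\rho^2\exp(-\gamma k/4)\|x_3\|^2+\rho^{2/3}\sum_{l=3}^k\exp(-\gamma(k-l)/4)\,s_l^2 .$$

*Proof* Put $U=r^2Z$. We first show that, for $k\ge7$,
$$U'\le(1-\gamma/2)U+Cs^{3/2}Y^{1/2}+C\sum_{l=k-4}^ks_l^2. \tag{3.9}$$

Suppose that $\theta_{k-3}>\theta_*$. At the index $k-3$ we have $r\lesssim s$ and $Y=\ell/\theta\lesssim\ell\lesssim s_{k-3}+s_{k-4}$. By (3.6), $\ell'\le\ell+2s$ and $Y'\le(r+s)(N+4)\le Y+5\ell+4s$ at every index. Since $|U|\le Y^2+rY$, both $|U_k|$ and $|U_{k+1}|$ are $O(\sum_{l=k-4}^ks_l^2)$. This gives (3.9).

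Suppose that $\theta_{k-3}\le\theta_*$. By (3.6), $N$ is large, $t_{k-2}\le\theta_*$, and $t_{k-1},t,t',\theta$ are $O(1/N)$. Hence $\nu-1=O(1/N)$, while $1-b$ and $1-c$ are $O(N^{-2})$. Both $\tau$ and $\tau_{k-1}$ equal $N^{-2}+O(N^{-3})$. Comparing $t'=b\tau a/\nu$ with $t=\tau_{k-1}(a-q_{k-1})$ gives $t'-t=O(N^{-2})$. By (3.8),
$$
\begin{aligned}
\tau(\nu^2Z'-b^2Z)&=-b\nu(\nu-b)(\nu-c)+b^2(\nu^2-1)t+2\nu^2(1-b\nu)t'+O(N^{-3})\\
&\le b\nu(b-c)^2/4+2(\nu-1)(t-t')+O(N^{-3})\le CN^{-3}.
\end{aligned}
$$
Thus $U'-b^2U\le Cr^2/N\le Cs^{3/2}Y^{1/2}$. Since $U\ge0$ and $b^2\le1-\gamma/2$, (3.9) follows.

From $r^2\le Ys$ and $Y^2\le U+rY$ we get $Y^2\le2U+Cs^2$. By Young's inequality, the middle term of (3.9) is at most $\gamma Y^2/8+C\rho^{2/3}s^2$. Therefore
$$U'\le(1-\gamma/4)U+C\rho^{2/3}\sum_{l=k-4}^ks_l^2 .$$
Iterating this, with $Y_l\le3\rho\|x_3\|$ for $3\le l\le7$, proves the lemma. ∎

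**Lemma 3.3** *There is an absolute constant $C_0$ such that, for $\rho\ge20$ and $k\ge3$, we have $0\le t_ka_k\le6\rho$, and $\Psi_k=\log f_k-\gamma t_ka_k+C_0\gamma k$ satisfies*
$$\Psi_{k+1}-\Psi_k\ge\min\{\gamma/(4p_k),\,1/\rho\}.$$

*Proof* By (3.6), $t'N'\le\theta N+4t'\le6\rho$. So $ta\le tN\le6\rho$ for $k\ge3$. Put
$$g=f'/f-1=(1-b)(1/p-1)+b(1-c)/p .$$
If $g\ge20/\rho$, then $\log(1+g)\ge\gamma t'a'+1/\rho$, and we are done.

Otherwise $|g|\le20/\rho$, so $\log(1+g)\ge g-C\gamma$. Also
$$t'a'=t'p(1+g)\le(1+t)(1+g)\le t+41 .$$
It remains to show that $g+\gamma t(a-1)\ge\gamma/(4p)-C\gamma$.

If $p\le1/4$, we use $1-b\ge\frac23\gamma(t+\frac12)$. This gives $g\ge\gamma(t+\frac12)/(2p)\ge2\gamma t+\gamma/(4p)$.

If $p>1/4$, we use $1-b=\gamma t+O(\gamma)$ and
$$1/p+a\ge2\sqrt\nu\ge2-2|1-\nu|\ge2-2N\|e'-e\|/p .$$
Together with $tN\le6\rho$, these give
$$g+\gamma t(a-1)\ge\frac1p\Big(\frac{\|e'-e\|^2}4-\frac{12}\rho\|e'-e\|\Big)-C\gamma\ge-C\gamma .$$
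This suffices, because now $\gamma/(4p)<\gamma$. ∎

The key step uses a substitute for $f^2/Y^2$, the squared cosine of the angle between $F_k$ and $F(z_k)$. Put
$$\lambda=\frac t{1+t},\qquad \mu=\frac{2t}{3+2t},\qquad \Omega=2\lambda a-\lambda^2\big(N^2+(1+\mu)j\big),\qquad \zeta=\eta+1-b .$$

**Lemma 3.4** *If $\Omega>0$ and $\zeta$ is at most a small absolute constant, then $\Omega'\ge(1-C\zeta)\Omega$.*

*Proof* **(a) An algebraic inequality.** Write $v=b\nu$. By (3.3),
$$b^2\tau\Omega=2\lambda vt'-\lambda^2\big[(1+\mu)v(1-q)+b^2(t-\mu)\big]. \tag{3.10}$$
By (3.2), $j'=b(\nu-c)/\tau-be^TAe'-\|Ae'\|^2$. We have $be^TAe'=(be-e')^TAe'$ and $\|e'-be\|^2\le2q$. Hence
$$\tau\big[(1-\mu')be^TAe'-\mu'\|Ae'\|^2\big]\le\frac{(1-\mu')^2}{2\mu'}\,\eta t'\le\frac34\eta .$$
Combining this with (3.8) and $\tau a'=t'(1+\eta)$ gives
$$\tau\Omega'\ge\lambda'^2\big[2-b^2(1+t)+2vt'+(1-\mu')(v-1+q)+\tfrac54\eta\big].$$
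Subtracting (3.10), we obtain
$$\tau(\Omega'-b^2\Omega)\ge vD+(1-v)E+(1-b^2)B_1+qB_2+\tfrac54\eta\lambda'^2, \tag{3.11}$$
where
$$
\begin{aligned}
D&=(\lambda'-\lambda)^2(1+t)(1+2t'), & E&=\lambda'^2\mu'-\lambda^2\mu-t(\lambda'^2-\lambda^2),\\
B_1&=\lambda'^2+\lambda^2\mu+t(\lambda'^2-\lambda^2), & B_2&=\lambda'^2(1-\mu')-\lambda^2(1+\mu)v .
\end{aligned}
$$

**(b) Auxiliary bounds.** We claim that
$$t\lesssim t',\qquad \lambda'(v-1)^2\lesssim\eta,\qquad q^2+q|v-1|+q\lambda'\lesssim\zeta . \tag{3.12}$$
From $p|1-v|=|y^T(e'-be)|\le N\sqrt{2q}$ we get
$$t'(v-1)^2\le2\eta(1+t). \tag{3.13}$$
Since $\Omega>0$ and $a,|j|\le N$, we have $\lambda N\le4$. Since $q\le\eta N$, it follows that $q\lambda\le4\eta$ and $q\theta\le\eta(1+t)$.

If $t\ge1$, then $q\le8\eta$. If $t\le1$, the bounds $q\le1-b+2\theta$ and $|v-1|\le1-b+\theta$ give $q^2+q|v-1|\lesssim\zeta$. In both cases $q$ is small. As $t-\mu\ge\lambda t$, the positivity of (3.10) gives
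$$\lambda\big[v(1-q)+b^2\lambda t\big]<2vt'. \tag{3.14}$$
For $t\le1$ this yields $t\lesssim t'$. For $t\ge1$ it yields $t\lesssim vt'$, and then (3.13) gives $(v-1)^2\lesssim\eta v$. So $v$ is close to $1$, and again $t\lesssim t'$. The remaining bounds in (3.12) follow from (3.13) and $qt'\le q\theta\le\eta(1+t)$.

**(c) The case $v\le1/10$.** By (3.12), $t,t'\lesssim\eta$. By (3.14), $\lambda\le2.5\lambda'$. Hence $B_1,B_2\ge0$. Since $\mu=2\lambda/3+O(\lambda^2)$,
$$E=\tfrac13(\lambda'-\lambda)^2(2\lambda'+\lambda)+O(\lambda'^4)\ge-C\eta^2\lambda'^2 .$$
So the right side of (3.11) is nonnegative.

**(d) The case $v>1/10$.** Put $\Xi=(1+t)|\lambda'-\lambda|$. Since $t\lesssim t'$,
$$D\gtrsim\Xi^2,\quad |E|\lesssim\lambda'^2\Xi,\quad B_1\ge-C\lambda'^2\Xi,\quad B_2\ge-C\big(\lambda'\Xi+\lambda'^3+\lambda'^2|v-1|\big).$$
By (3.12), the right side of (3.11) is at least
$$C^{-1}\Xi^2-C\sqrt\zeta\,\lambda'\Xi-C\zeta\lambda'^2 .$$
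This is nonnegative if $\Xi\ge\lambda'/20$, and it is always at least $-C\zeta\lambda'^2$.

If $\Xi<\lambda'/20$, then $|t'-t|=\Xi(1+t')<t'/20$. Now (3.10) gives
$$b^2\tau\Omega\ge\lambda^2\big[v(0.9+1.9t-\mu)-t+\mu\big]\gtrsim\lambda'^2 .$$
The last bound is immediate for $v\ge0.9$. For $v<0.9$ it holds because $t\lesssim\eta$ by (3.12).

In every case $\Omega'\ge b^2(1-C\zeta)\Omega$, and $b^2\ge1-2\zeta$. ∎

**Corollary 3.5** *There is an absolute constant $\zeta_*>0$ with the following property. If $2\le l\le k$, $\theta_l\le\theta_*$, $N_k\ge4$ and $\sum_{i=l}^{k-1}\zeta_i\le\zeta_*$, then $Y_k\lesssim Y_l$.*

*Proof* By (3.6), $N_l\ge1/\theta_*$, $t_{l+1}\le\theta_*$ and $\theta_{l+1}\lesssim\theta_*$. Hence $Y_{l+1},Y_{l+2}\lesssim Y_l$, and we may assume $k\ge l+2$. By (3.3) and (3.7),
$$t_{l+2}=\frac{(1+t_{l+1})\,a_{l+2}}{(1+\eta_{l+1})N_{l+1}^2}.$$
So at the index $l+2$ we have $\lambda=(1+O(\theta_*+\zeta_*))a/N^2$, and therefore $\Omega\ge f^2/(2Y^2)$. Lemma 3.4 gives $\Omega_k\ge\Omega_{l+2}/2$.

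At the index $k$ we have $\Omega\le2\lambda a-\lambda^2N^2/2\le2f^2/Y^2$. Since $f_k\le2f_{l+2}$ by (3.7), it follows that $Y_k\lesssim Y_{l+2}$. ∎

We can now prove the upper bound.

**Theorem 3.6** *Let A1 and A2 hold, and let $\rho\ge1$. There is an absolute constant $C$ such that*
$$\|x_K-x^*\|\le\exp(-\Gamma K/C)\,\|x_0-x^*\|\qquad\text{for all }K\ge C\rho^2\log(2\kappa\rho).$$

*Proof* We fix absolute constants in this order: $h$ small, $\rho_*$ large, $\delta_*$ small, $C_*$ large. For $\rho\le\rho_*$ the theorem follows from $s\ge r/N\ge\|x\|/(3\rho\kappa)$.

Let $\rho>\rho_*$, $R_k=\|x_k\|^2$, $\delta=\delta_*\Gamma$ and $K\ge C_*\rho^2\log(2\kappa\rho)$. Suppose, for a contradiction, that $R_K>\exp(-\delta K)R_3$.

**(a) Choice of an interval.** By (3.5) and (3.7), $f_K\le3\rho\|x_3\|$ and $f_3\ge\gamma\|x_3\|/(4\kappa)$. Hence $\Psi_K-\Psi_3\lesssim\gamma K$. The nonnegative numbers
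$$\varphi_l=\delta^{-1}\log(R_l/R_{l+1})+\gamma^{-1}(\Psi_{l+1}-\Psi_l),\qquad 3\le l<K,$$
therefore have sum at most $\Lambda K/4$, where $\Lambda$ does not depend on the four constants above.

As in the proof of Pliss's lemma, let $i\in[3,K]$ minimize $\sum_{3\le l<i}\varphi_l-\Lambda i$. Then $i\ge3K/4$. Rescale the sequence so that $R_i=1$. Minimality gives
$$R_l\le\exp(\Lambda\delta(i-l)),\qquad \Psi_i-\Psi_l\le\Lambda\gamma(i-l)\qquad(3\le l\le i). \tag{3.15}$$

Let $W=\lceil h\rho^2\rceil$, $I=\{i-W,\dots,i-1\}$ and $\bar f=f_i$. By (3.15) and Lemma 3.3, for $k\in I$,
$$1\le R_k\le2,\qquad \sum_{l\in I}s_l^2\lesssim\delta W,\qquad |\log(f_k/\bar f)|\lesssim h . \tag{3.16}$$
Since $s_l^2=R_l-R_{l+1}$, summation by parts and (3.15) bound the sum in Lemma 3.2 by
$$C\gamma\sum_{m\ge1}\exp(-\gamma m/4)\big(\exp(\Lambda\delta m)-1\big)\lesssim\delta/\gamma .$$
The first term in that lemma is $O(\rho^2\exp(-\gamma i/8))$, which is at most $\delta$ for large $C_*$. Hence
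$$Y_k\lesssim\rho^{4/3}\sqrt\delta\qquad(k\in I). \tag{3.17}$$
Also $t'\le\theta=\sqrt{\tau(1+t)}\le(1+t+\tau)/2$, so $\sum_It\le2\rho+W+\sum_I\tau$. Since $\tau=s/Y\lesssim s/\bar f$, (3.5) and (3.16) give
$$\sum_{I}(1-b)\lesssim h\big(1+\sqrt\delta/\bar f\big). \tag{3.18}$$

**(b) Typical and long steps.** By Lemma 3.3 and (3.15), $r_{k+1}/f_k=1/p_k\le40\Lambda$ for at least nine tenths of $I$. With (3.16), at least $W/2$ indices $k\in I$ satisfy
$$r_k\lesssim\bar f,\qquad s_k\lesssim\sqrt\delta .$$
Call these indices *typical*. By (3.17) and $r^2\le Ys$, they also satisfy $r_k\lesssim w_*:=\rho^{2/3}\sqrt\delta$.

Call $l\in I$ *long* if $s_l>1/(4\rho)$. We claim that
$$r_k\lesssim\ell_l\qquad\text{whenever $l\le k$, $l$ is long and $k$ is typical.} \tag{3.19}$$
Note that $r_k^2\le Y_ks_k$, $\ell_l^2\ge Y_ls_l$, $s_k\lesssim s_l$ and $Y_l\gtrsim\bar f$. So it suffices to show either $\bar f\lesssim\ell_l$ or $Y_k\lesssim Y_l$.

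- If $\bar f\le1/\rho$, then $\ell_l^2\gtrsim\bar f/\rho\ge\bar f^2$.
- If $\theta_l>\theta_*$, then $\ell_l=\theta_lY_l\gtrsim\bar f$.
- If $N_k<4$, then $Y_k<4r_k\lesssim\bar f\lesssim Y_l$.
- Otherwise (3.18) gives $\sum_I(1-b)\lesssim h$. Then (3.7) and (3.16) give $\sum_I\eta\lesssim h$. For small $h$, Corollary 3.5 yields $Y_k\lesssim Y_l$.

This proves (3.19).

**(c) A bounded quantity that must grow.** Put $Q_k=-\rho\,x_k^TA^{-1}u_k$. Then $|Q_k|\le2\kappa\rho$ on $I\cup\{i\}$. By (2.1) and (3.1),
$$Q'=b\big(Q+R/r-\tau z^Td/r\big).$$
On $I$ we have $z^Td\le4\rho^2r^2+3\rho r$. Also $\tau r=s^2/\ell$, and $4\rho^2s^2/\ell\le1/(4r)$ unless the step is long. Thus
$$Q'-Q\ge\frac1{4r}-\frac{4\rho^2s^2}\ell\,\mathbf 1_{\rm long}-\frac{C\rho s}{\bar f}-2\kappa\rho(1-b). \tag{3.20}$$

Let $w_k$ be the minimum of $\bar f$, $w_*$ and all $\ell_l$ with $l\le k$ long. This sequence is nonincreasing, so summation by parts gives $\sum_Iw_k(Q_{k+1}-Q_k)\lesssim\kappa\rho w_*$. By (3.18), $\sum_Iw_k(1-b_k)\lesssim w_*$. By part (b), $w_k\gtrsim r_k$ at typical indices.

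Multiplying (3.20) by $w_k$ and summing over $I$, we obtain
$$W\lesssim\kappa\rho w_*+\rho^2\delta W+\rho\sqrt\delta\,W\lesssim\sqrt{\delta_*}\,W/h .$$
This is false for small $\delta_*$. ∎

## 4 Further discussion

On a general monotone equation, (2.1) need not be a descent direction. The second algorithm of Ou and Liu (2017) reverses remembered directions that point uphill. We borrow this device. Let **Algorithm 4.1** be Algorithm 2.1 with $u_k$ replaced by $-u_k$ whenever $F_k^Td_{k-1}>0$. For every $\rho$ we then have
$$F_k^Td_k\le-\|F_k\|^2,\qquad \|F_k\|\le\|d_k\|\le(1+\rho)\|F_k\|. \tag{4.1}$$

**Theorem 4.1** *Let $F$ be monotone and Lipschitz continuous on $\mathbb R^n$. Let $x^*$ be a zero of $F$ in the interior of $X$, at which $F$ is differentiable with Jacobian $A\in\mathcal A_\kappa$. Let $x_0\in X$, $\sigma,\beta\in(0,1)$ and $\rho\ge1$ be arbitrary. Then either some iterate or trial point of Algorithm 4.1 equals $x^*$, or*
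$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp(-\Gamma/C).$$

*Proof* The zero set of $F$ is convex and $x^*$ is isolated in it, so $x^*$ is the only zero. The proof of Theorem 3.5 of Ou and Liu (2017) uses the direction only through bounds of the form (4.1). It shows that $\|x_k-x^*\|$ decreases to zero.

For large $k$, $P_X$ is inactive. Moreover $F(x_k+d_k)^Td_k=F_k^Td_k+o(\|F_k\|^2)$, while the right side of (2.2) is $O(\|F_k\|^3)$. So $\alpha_k=1$ eventually.

Let $C$ be the constant of Theorem 3.6, and fix $K\ge C\rho^2\log(2\kappa\rho)$. Suppose that
$$\|x_{k+K}-x^*\|\ge\exp(-\Gamma K/(2C))\|x_k-x^*\| \tag{4.2}$$
for infinitely many $k$. Rescale these blocks of $K$ steps about $x^*$ by $1/\|x_k-x^*\|$. The rescaled maps converge to $A$ uniformly on bounded sets. Along a subsequence, the blocks converge to $K$ steps for $A$, with nonzero iterates, $t\ge0$, and $u'=\varsigma d/\|d\|$ for signs $\varsigma=\pm1$.

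In the limit, (3.3) holds with $\varsigma b$ in place of $b$. Since $t'=\varsigma b\tau p\ge0$, we get $a'=\varsigma bp+1-\varsigma bc>0$. So $a>0$ after the first step, and all later signs are $+1$. The proof of Theorem 3.6 applies from that step on, relabelled as index $2$. It gives the reduction factor $\exp(-\Gamma K/C)$, which contradicts (4.2).

Hence (4.2) fails for all large $k$, and the assertion follows with constant $2C$. ∎

## 5 Worst-case problems

Let $J$ be the rotation of $\mathbb R^2$ by a right angle. We use two problems with $X=\mathbb R^n$ and $F(x)=Ax$.

**Problem 1** $A=\omega J$, where $1/\kappa\le\omega\le1$.

**Problem 2** $A=\operatorname{diag}(J,J/\kappa)$. The superscripts $+$ and $-$ denote the first and second blocks.

**Theorem 5.1** *For all $\rho,\kappa\ge1$ and $\sigma\in(0,1)$ there are $n\le4$, $A\in\mathcal A_\kappa$ and $x_0\ne x^*$ satisfying A1 and A2, such that Algorithm 2.1 gives*
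$$\|x_k-x^*\|\ge C^{-1}\exp(-C\Gamma k)\|x_0-x^*\|\qquad\text{for all }k .$$

*Proof* Let $\rho_*$ be a large and $c_*$ a small absolute constant, both chosen below.

Suppose that $\rho\le\rho_*$ and $\kappa\ge4\rho_*$. Then Problem 1 with $\omega=1/\kappa$ suffices, since $s\le\|d\|\le2\rho\|x\|/\kappa$.

For Problem 1 with $\omega=1$, (3.4) gives $f_2\gtrsim\rho\|x_0\|$, and $\|x_k\|\ge f_k/(3\rho)$. Lemma 3.3, or $f'\ge f/2$ if $\rho<20$, then gives $\|x_k\|\gtrsim\exp(-C\gamma k)\|x_0\|$. This settles all cases with $\Gamma\gtrsim\gamma$.

It remains to treat $\rho>\rho_*$ and $\rho^{8/3}\le c_*\kappa^2$. Take Problem 2, put $G=\|F_k^-\|=\|x^-\|/\kappa$, and start from a small $x_0\ne0$ with $\|x_0^+\|=\rho G_0$. We prove by induction that, for $k\ge4$,
$$t\le1,\qquad \|x^+\|\le C_1\rho G,\qquad f\ge c_\circ\rho^{5/3}G. \tag{5.1}$$
The constants are chosen in the order $C_1\ge17$, then $c_\circ$ small, then $\rho_*$ and $c_*$.

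**(a) The first steps.** We have $\theta_0,\theta_1\le1$, so $r_1,r_2\lesssim\rho G_0$. Also $\|AF_1\|\ge\|x_1^+\|\ge\|x_0^+\|/\sqrt2$. Hence (3.4) gives $f_2\gtrsim\rho^2G_0$. Using $\theta\le\ell/f$ and (3.6), we obtain in turn $\theta_2\lesssim1$, $t_3\lesssim1$, $\theta_3\lesssim1/\rho$, $t_4\le1$ and $r_4\lesssim\rho G_0$.

These steps move $x^-$ by $O(\rho/\kappa)\|x_0^-\|$. So (5.1) holds at $k=4$, and even $f_4\gtrsim\rho^2G_4$.

**(b) The first two bounds.** Assume (5.1) up to the index $k$. For these indices,
$$r\lesssim\rho G,\qquad \theta\le2r/f\lesssim c_\circ^{-1}\rho^{-2/3},\qquad \tau\le\theta^2\le2\tau . \tag{5.2}$$
In particular $t_{k+1}\le1$.

Write $\Delta$ for the change in one step. We have $\|\Delta x^-\|\lesssim\tau(\kappa^{-1}+\rho^2\kappa^{-2})\|x^-\|$. For small $c_*$, the vector $F^-$ therefore changes by at most one percent over $W=\lceil\rho^2\rceil$ consecutive steps.

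By (3.1),
$$\Delta\|x^-\|^2=2\tau(F^-)^Td^-+\|\Delta x^-\|^2,\qquad \Delta\|x^+\|^2=-s^2-\Delta\|x^-\|^2\le-\tau r(r-4\rho G). \tag{5.3}$$
If $r\ge8\rho G$, then $\|x^+\|^2$ loses at least the fraction $\tau/2$, while $\|x^-\|^2$ loses less. So $\|x^+\|/G$ does not increase. If $r<8\rho G$, then $r'\le2r\le17\rho G'$. This proves the second bound at $k+1$.

**(c) The third bound.** Since $t\le1$, a product of at most $W$ factors $b_l$ is $\gtrsim1$. If $k+1\le4+W$, the bound follows from $f_4\gtrsim\rho^2G_4$.

Otherwise let $I=\{k-W+1,\dots,k\}$ and $G=G_{k+1}$, and suppose that $f_{k+1}<c_\circ\rho^{5/3}G$. By (3.7), $f_l\lesssim c_\circ\rho^{5/3}G$ on $I$.

Unroll $d'/r'=bd/r-F_{l+1}/r'$ over $I$ in the second block, where the residual is almost constant. Since $\|d\|/r\le2\rho$, this gives $\sum_IG/r_l\lesssim\rho$. So $r_l\gtrsim\rho G$ for at least half of the indices in $I$. Consider such an index.

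By (5.3) and $r^2=\|x^+\|^2+\|x^-\|^2/\kappa^2$, we have $|\nu-1|\lesssim\theta^2$. Since $\|y^-\|\le2$ and $N$ is large,
$$(\nu-1)^2+2\nu(1-c)=\tau^2\|Ay\|^2\ge\theta^2/4 .$$
Thus $1-c\gtrsim\theta^2$.

Next, $\tau|j|=|\nu c-1|\lesssim\theta^2$, so $|j|\lesssim1$. The vectors $e^+$ and $Je^+$ are orthogonal and have length at least $1/2$. Their inner products with $y^+$ are $a+O(1)$ and $j+O(1)$. Hence $N\lesssim a$, and $qr'\gtrsim r/N^2\gtrsim r^3/f^2$.

Summing these contributions in (3.7) gives
$$f_{k+1}\gtrsim\rho^2\,\frac{(\rho G)^3}{(c_\circ\rho^{5/3}G)^2}=c_\circ^{-2}\rho^{5/3}G,$$
with an implied constant independent of $c_\circ$. This is a contradiction for small $c_\circ$, so (5.1) holds for all $k\ge4$.

Finally, (5.2) gives $s^2=\theta^2r^2\lesssim\rho^{2/3}\kappa^{-2}\|x\|^2$. The theorem follows from (3.1). ∎

**Corollary 5.2** *Let $\rho,\kappa\ge1$ and $\epsilon\le1/(C\kappa\rho)$. Over all problems satisfying A1 and A2, the largest number of iterations that Algorithm 2.1 needs to reach $\|x_k-x^*\|\le\epsilon\|x_0-x^*\|$ is*
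$$\Theta\big((\kappa^2\rho^{-2/3}+\rho^2)\log(1/\epsilon)\big).$$
*Its smallest order is $\kappa^{3/2}\log(1/\epsilon)$, attained exactly when $\rho$ has order $\kappa^{3/4}$.*

*Proof* Combine Theorems 3.6 and 5.1. ∎

**Remark 5.1** In their original parameter ranges, and for every memory length, both algorithms of Ou and Liu satisfy $\|d_k\|\le\frac32\max_{l\le k}\|F_l\|$. On Problem 1 with $\omega=1/\kappa$, each step then lowers $\|x\|^2$ by at most $9\|x_0\|^2/(4\kappa^2)$. So halving the error takes at least $\kappa^2/3$ iterations.

**Remark 5.2** Longer trial steps alone do not give the improvement. Let $\kappa\ge2$, and use $z_k=x_k-\alpha F_k$ with a fixed $\alpha>0$. For $\alpha\le2$, Problem 1 with $\omega=1/\kappa$ gives $\|x'\|^2\ge(1-4/\kappa^2)\|x\|^2$.

For $\alpha>2$, take Problem 2. The squared norm of the block with singular value $\omega$ is multiplied by
$$1-2\tau\alpha\omega^2+\tau^2\omega^2(1+\alpha^2\omega^2),\qquad\text{where now }\ \tau=\alpha/(1+\alpha^2\|Ae\|^2).$$
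The two factors are in opposite order at $x^-=0$ and at $x^+=0$. So they coincide for some ratio of the blocks, and that ratio persists. The common factor is below $1$, which forces $\tau\alpha<2$. It is therefore at least $1-4/\kappa^2$.

## 6 Conclusion

For one remembered direction, and under A1 and A2, we have determined the worst-case complexity of the Ou–Liu method up to absolute constants for every $\rho\ge1$. The memory shortens the run by a factor of order $\rho^{2/3}$ until $\rho$ reaches order $\kappa^{3/4}$. Beyond that value the cost grows like $\rho^2$.

The best $\rho$ requires an estimate of $\kappa$, and we have not optimized the constants or tested the method numerically. The analysis does not cover longer memories with large $\rho$, active constraints, or Jacobians with a nonzero symmetric part.
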